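\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Threshold for the Regret Gap between Global and Local Models\\ in Streaming Federated Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client in streaming federated continual learning can predict with its own model or with the average of all clients' models. Tan and Liu bounded the regret gap between these choices in order to justify switching from the first to the second. However, their bound is always positive, so it cannot show that switching helps. We determine, up to absolute constants, how much heterogeneity is compatible with a safe switch. Suppose that $K$ clients minimize a smooth, strongly convex loss of condition number $\kappa$ on uniform replay buffers of size $M\ge\kappa^{3/2}$. Let $\rho$ be the maximal correlation between a client's index and one of its samples. For every such loss, the global model is at least as good as the local models, in expectation and on average over clients, as soon as
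\[
M\rho^2\;\lesssim\;\frac1\kappa+\min\Big\{\frac1{\sqrt\kappa},\ \frac1K\ln\Big(1+\frac{\sqrt K}{\kappa^{1/3}}\Big)\Big\}.
\]
This threshold is optimal for all $K$, $\kappa$ and $M\ge\kappa^{3/2}$. For streams that balance their classes every $P$ rounds, the worst-case switching round has order $P\sqrt M\kappa^{1/4}$. We also sharpen the original inequality, with optimal constants, for arbitrary local models.
\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, clients train models on their own data and a server averages them. Whether the result serves clients better than their own models is a basic question of the field \cite{kairouz}. In streaming federated continual learning (FCL), the question returns in every round, because clients meet classes in different orders and keep only a bounded buffer of past samples.

Tan and Liu \cite{tanliu} study it for their method FedKACE. Let $\Gamma_t$ be the regret of the global model minus that of the local model in round $t$, averaged over the $K$ clients. Let $V_t$ be the mean squared distance from the local models to their average. For losses in $[0,1]$ and $\mu$-strongly convex risks, their main result \cite[Theorem 3]{tanliu} is
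\begin{equation}\label{eq:source}
\Gamma_t\le \frac{4(K-1)}{K}\,\Delta^{\mathrm{TV}}(t,\nu)-\frac\mu2V_t ,
\end{equation}
where $\nu\le 1$ is the ratio of the smallest to the largest chunk size and $\Delta^{\mathrm{TV}}(t,\nu)$ is an explicit upper bound on the total variation distance between clients. They conclude that the local models are better in early rounds and the global model in late rounds.

However, \eqref{eq:source} does not decide the sign of $\Gamma_t$. By its definition $\Delta^{\mathrm{TV}}(t,\nu)\ge3/\nu^2\ge3$, and Jensen's inequality gives $\mu V_t/2\le1$. For $K\ge2$ the right side is therefore at least $5$, while $\Gamma_t\le1$ always. Better constants alone would leave two difficulties. The helpful term $V_t$ is an outcome of training and has to be bounded from below. Moreover, local models differ both because their buffers are noisy and because they adapt to their clients, and averaging removes both effects.

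We separate the two effects through the maximal correlation $\rho_t$ between the client index and a sample. A local model can adapt only to the extent that its buffer reveals which client it came from, while a minimizer of the buffer loss necessarily absorbs a certain amount of noise. Sharp bounds on these two quantities give the threshold.

We make three contributions.

1. For arbitrary local models, we replace \eqref{eq:source} by an inequality with optimal constants whose heterogeneity term vanishes with $\rho_t$ (Theorem~\ref{thm:path}). This step is elementary.

2. Our main result finds, up to absolute constants, the largest heterogeneity at which the expected gap under uniform replay is nonpositive for every smooth, strongly convex loss (Theorem~\ref{thm:main}). Below this level, the first term of \eqref{eq:source} disappears altogether. The threshold has four regimes in the number of clients.

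3. We determine the order of the switching round for periodically balanced streams, which include the class schedules of \cite{tanliu} (Theorem~\ref{thm:time}).

\section{Related Works}
\subsection{Global versus Local Models}
Earlier analyses are of three kinds.
Minimax comparisons are closest to ours in their assumptions. Chen, Zheng, Long and Su \cite{chen} show that for smooth, strongly convex losses, pooled training is rate-optimal when the squared spread of the clients' optima is below the inverse local sample size, and local training is rate-optimal above it. This compares worst-case rates, with the conditioning treated as a constant, and does not give the sign of the gap on a given instance.
Exact comparisons do give the sign, but for squared loss. They cover mean estimation and linear regression \cite{donahue,grimberg}, high-dimensional linear models \cite{cheng} and kernel regression \cite{jiang}. Our formula \eqref{eq:quad} is a computation of this kind and is not new in substance.
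Guarantees for the global model cover one-shot averaging on identically distributed data \cite{zhang} and, more recently, the regret, excess risk and generalization of online and streaming FL \cite{sahu,zhao,kavian}. These bound quantities other than the gap studied here.
We know of no earlier sharp condition for the sign of the gap that holds for all smooth, strongly convex losses.

\subsection{Maximal Correlation and Stability}
Maximal correlation is due to Hirschfeld, Gebelein and R\'enyi \cite{renyi}, and its square is the $\chi^2$ contraction coefficient \cite{raginsky}. Witsenhausen \cite{witsenhausen} determined it for independent pairs of variables. We need repeated observations of a single variable instead. Subadditivity of $\chi^2$-information for binary variables is studied in \cite{abbe}. For a $K$-valued variable, Lemma~\ref{lem:tensor} has a second-order term that cannot be dropped. Our proofs use Hoeffding's orthogonal decomposition \cite{hoeffding} and the replace-one-sample argument of Bousquet and Elisseeff \cite{bousquet}.

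\section{Notation and Problem Formulation}
There are $K\ge2$ clients, and $\avg_k$ denotes $\frac1K\sum_k$. In round $\tau$, client $k$ receives a chunk of $n_k^\tau$ samples from a distribution $p_k^\tau$. The classes in different chunks may overlap in any way. The client's cumulative distribution and risk are
\[
p_k^{\le t}=\frac{\sum_{\tau\le t}n_k^\tau p_k^\tau}{\sum_{\tau\le t}n_k^\tau},\qquad F_k^t(\theta)=\E_{z\sim p_k^{\le t}}\,\ell(\theta,z),
\]
and its regret is $\mathrm{Regret}_k^t(\theta)=F_k^t(\theta)-\inf F_k^t$. As in the proof of \eqref{eq:source}, all clients use the same loss $\ell$. Given local models $\theta_k^t$ and the global model $\theta_g^t=\avg_k\theta_k^t$, put
\[
\Gamma_t=\avg_k\big[\mathrm{Regret}_k^t(\theta_g^t)-\mathrm{Regret}_k^t(\theta_k^t)\big],\qquad V_t=\avg_k\|\theta_k^t-\theta_g^t\|^2 .
\]
The buffer size is $M$. The strong convexity and smoothness constants are $\mu$ and $L$, and $\kappa=L/\mu$. We write $pf=\int f\,dp$, and $\Var X=\E\|X-\E X\|^2$ for a random vector $X$.

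For distributions $p_1,\dots,p_K$ with average $\bar p$, the \emph{maximal correlation} $\rho=\rho(p_1,\dots,p_K)\in[0,1]$ is the least number such that
\begin{equation}\label{eq:rho}
\avg_k\|p_kf-\bar pf\|^2\le\rho^2\,\Var_{\bar p}f\qquad\text{for all }f\in L^2(\bar p).
\end{equation}
Scalar and vector-valued $f$ give the same number. Let $r_k=dp_k/d\bar p$. An operator and its adjoint have the same norm, so
\begin{equation}\label{eq:dual}
\rho^2=\max\Big\{\int(\avg_k a_kr_k)^2\,d\bar p\ :\ \avg_ka_k=0,\ \avg_ka_k^2=1\Big\}.
\end{equation}
We set $\rho_t=\rho(p_1^{\le t},\dots,p_K^{\le t})$ and $\Delta_t=\max_{j,k}\|p_j^{\le t}-p_k^{\le t}\|_{\mathrm{TV}}\le1$.

In \cite{tanliu}, clients share their class-conditional distributions and differ only in their class proportions $\pi_k(c)$. Then $r_k$ depends only on the label, and $\rho_t$ is the second singular value of the matrix $\big(\pi_k(c)/\sqrt{K\bar\pi(c)}\big)_{k,c}$, where $\bar\pi=\avg_k\pi_k$. It can thus be computed from the class proportions alone.

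\section{Methodology}
\subsection{Regret Gap for Arbitrary Local Models}
We first keep the hypotheses behind \eqref{eq:source} and allow any training rule. Let $\sigma_t^2=\Var_{z\sim\bar p}\nabla\ell(\theta_g^t,z)$, where $\bar p=\avg_kp_k^{\le t}$. Part (b) concerns clients that approximately minimize the loss on a fresh chunk of $n$ samples plus the loss on an arbitrarily selected buffer. There, $\sigma_0^2$ is a lower bound on the gradient variance of a fresh sample and $\sigma$ is an upper bound on $\sigma_t$. All assumptions are stated in Appendix~\ref{app:ass}.

\begin{theorem}[Regret Gap for Arbitrary Local Models]\label{thm:path}
Let Assumption 1 hold.

(a) For any local models,
\begin{equation}\label{eq:path}
\Gamma_t\le\min\Big\{\frac{K-1}{K}\Delta_t,\ \rho_t\sigma_t\sqrt{V_t}\Big\}-\frac\mu2V_t .
\end{equation}
Neither term of the minimum can be multiplied by a constant smaller than one.

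(b) If Assumption 2 also holds and $\rho_t\le\dfrac{\sigma_0\sqrt n}{12\,\kappa\sigma(n+M)}$, then $\E\Gamma_t\le-\frac\mu4\E V_t<0$.
\end{theorem}
Appendix~\ref{app:path} gives the proof.

\subsection{Sharp Switching Threshold}
Part (b) needs a lower bound on the gradient noise. No such bound is needed under \emph{uniform replay}, where each local model minimizes the loss on $M$ independent samples from $p_k^{\le t}$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(K,\kappa)=\frac1\kappa+\min\Big\{\frac1{\sqrt\kappa},\ \frac1K\ln\Big(1+\frac{\sqrt K}{\kappa^{1/3}}\Big)\Big\}.
\end{equation}

\begin{theorem}[Sharp Threshold for the Regret Gap]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all $K\ge2$, $L\ge\mu>0$ and $M\ge\kappa^{3/2}$.

(a) Under Assumptions 3 and 4, in any dimension,
\[
\rho_t^2\le \frac{c\,\Lambda(K,\kappa)}{M}\qquad\Longrightarrow\qquad \E\Gamma_t\le-\frac\mu4\,\E V_t .
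\]

(b) There are a loss and a stream on a finite set of classes, satisfying Assumptions 3 and 4, such that $\rho_t^2\le C\Lambda(K,\kappa)/M$ and $\E\Gamma_t>0$ in every round.
\end{theorem}
Appendix~\ref{app:main} gives the proof. Under the condition in (a), the global model is strictly better unless all local models coincide almost surely. For large $\kappa$, the threshold has the following orders.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Clients & $K\le\kappa^{1/3}$ & $\kappa^{1/3}\le K\le\kappa^{2/3}$ & $\kappa^{2/3}\le K\le\kappa\ln\kappa$ & $K\ge\kappa\ln\kappa$\\
\midrule
$\Lambda(K,\kappa)$ & $\kappa^{-1/2}$ & $\kappa^{-1/3}K^{-1/2}$ & $K^{-1}\ln(2K/\kappa^{2/3})$ & $\kappa^{-1}$\\
\bottomrule
\end{tabular}
\end{center}

To see where \eqref{eq:Lambda} comes from, write $x=M\rho_t^2$ and let $\rho_{(M)}$ be the maximal correlation between the client index and the whole buffer. Lemma~\ref{lem:gap} shows that the global model wins when $x$ and $\kappa x\rho_{(M)}^2$ are small. Lemma~\ref{lem:tensor} shows that $\rho_{(M)}^2\lesssim\min\{1,\,x+K^{3/2}x^2e^{Kx}\}$. Solving for $x$ gives $\Lambda$, and three constructions show that each resulting regime occurs.

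\subsection{Switching Round for Balanced Streams}
Call a stream \emph{$P$-balanced} if each client's chunk size is constant over time and there is a distribution $p$ with $\frac1P\sum_{\tau=jP+1}^{(j+1)P}p_k^\tau=p$ for all $k$ and all $j\ge0$. Within a period, classes may arrive in any order and with any overlap. For these streams the answer does not depend on $K$.

\begin{theorem}[Optimal Switching Round]\label{thm:time}
Let $K,P\ge2$ and $M\ge\kappa^{3/2}$, and put $t_*=P\sqrt M\kappa^{1/4}$.

(a) Under Assumptions 3 and 4, every $P$-balanced stream has $\E\Gamma_t\le-\frac\mu4\E V_t$ for all $t\ge50\,t_*$.

(b) There are a loss and a $P$-balanced stream with two classes, satisfying Assumptions 3 and 4, such that $\E\Gamma_t>0$ in every round $t\le t_*/12$ with $t\equiv\lfloor P/2\rfloor \pmod P$.
\end{theorem}
Appendix~\ref{app:time} gives the proof.

\section{Examples}\label{sec:ex}
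\textbf{Squared loss}: Take any $p_1,\dots,p_K$ with $\rho>0$, and let a scalar $f$ with $\bar pf=0$ and $\bar pf^2=1$ attain equality in \eqref{eq:rho}. For $\ell(\theta,z)=\frac\mu2(\theta-f(z))^2$, the regret of client $k$ is $\frac\mu2(\theta-p_kf)^2$. Under uniform replay the local models are sample means, whose variances average to $(1-\rho^2)/M$. Hence
\begin{equation}\label{eq:quad}
\E\Gamma=\frac\mu2\Big[\rho^2-\Big(1-\frac1K\Big)\frac{1-\rho^2}{M}\Big],\qquad\text{which is positive if }M\rho^2\ge1 .
\end{equation}
In particular, a stream with $p_k^\tau=p_k$ for all $\tau$ has no drift and can favor the local models forever. Eventual superiority of the global model therefore needs some condition relating the clients, such as balance.

\textbf{Sliding windows}: The experiments of \cite{tanliu} move a window of five classes along a cyclic list of $100$ classes. Under each of their four schedules, every class appears equally often in each block of $100$ rounds, so the streams are $100$-balanced. The proof of Theorem~\ref{thm:time} shows that $\rho_t\le2P/t$ on any $P$-balanced stream. Thus Theorem~\ref{thm:path}(b) applies in all sufficiently late rounds whenever its assumptions hold, whatever rule selects the buffer.

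\section{Limitations}
Theorems~\ref{thm:main} and~\ref{thm:time} concern exact minimization on uniform buffers, and we do not determine the threshold for $M<\kappa^{3/2}$. Only Theorem~\ref{thm:path} covers data-dependent buffers such as that of FedKACE. Like \eqref{eq:source}, all our bounds average over clients and use strong convexity, so they do not cover deep networks. The absolute constants are not optimized.

\section{Conclusion}
Under uniform replay with $M\ge\kappa^{3/2}$, switching to the global model is safe for every smooth, strongly convex loss up to heterogeneity $\rho_t^2\asymp\Lambda(K,\kappa)/M$, and in general no further. The threshold $1/M$ suggested by squared loss is too large by a factor between $\sqrt\kappa$ and $\kappa$, depending on the number of clients. On $P$-balanced streams, the switch becomes safe after order $P\sqrt M\kappa^{1/4}$ rounds.

\appendix
\section{Theorem Proof}
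Lemmas~\ref{lem:tensor}--\ref{lem:gap} give part (a) of Theorems~\ref{thm:main} and~\ref{thm:time}, and Lemmas~\ref{lem:proj}--\ref{lem:hidden} give part (b). When the round is fixed, we drop $t$ and write $p_k$ for $p_k^{\le t}$.

\subsection{Assumptions}\label{app:ass}
\textbf{Assumption 1} (Bounded Loss and Strongly Convex Risks): The parameter set $\Omega\subset\R^d$ is compact and convex. The loss takes values in $[0,1]$ and has a bounded gradient in $\theta$. Each $F_k^t$ is $\mu$-strongly convex on $\Omega$. This is the form in which \cite[Lemma 3]{tanliu} uses strong convexity.

\textbf{Assumption 2} (Fresh Chunk and Arbitrary Buffer): Each $\ell(\cdot,z)$ is $L$-smooth, and $\sigma_t\le\sigma$. Expectations are conditional on the past, which fixes buffers of at most $M$ samples. The local models are conditionally independent. Each chunk consists of $n$ independent samples $z$, each with $\Var\nabla\ell(\theta,z)\ge\sigma_0^2>0$ for all $\theta\in\Omega$. If $\Phi_k$ is the sum of the losses over the chunk and the buffer of client $k$, then $\E\|\nabla\Phi_k(\theta_k^t)\|^2\le n\sigma_0^2/4$. The function $\Phi_k$ corresponds to replay weight one, the saddle-point value in \cite[Lemma 1]{tanliu}.

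\textbf{Assumption 3} (Smooth, Strongly Convex Loss): Each $\ell(\cdot,z)$ is $\mu$-strongly convex and $L$-smooth on $\R^d$. Under each $p_k^{\le t}$, the function $\ell(0,\cdot)$ is integrable and $\nabla\ell(0,\cdot)$ is square-integrable.

\textbf{Assumption 4} (Uniform Replay): In round $t$, the buffers $S_1,\dots,S_K$ are independent, $S_k$ consists of $M$ independent samples from $p_k^{\le t}$, and $\theta_k^t=\arg\min_\theta\sum_{z\in S_k}\ell(\theta,z)$.

If chunks consist of at least $M$ independent samples, such a buffer can be maintained online: overwrite each slot independently, with probability $n_k^t/\sum_{\tau\le t}n_k^\tau$, by a distinct new sample.

The examples for Theorems~\ref{thm:main}(b) and~\ref{thm:time}(b) have finite sample spaces, and each point can be regarded as a class. They can also be made to satisfy Assumption 1. Restrict them to a ball containing all possible local models, and replace $\ell$ by $\frac12+\eta^2\ell(\theta/\eta,z)$ for small $\eta$. This preserves $\mu$, $L$, $\rho$ and the sign of $\E\Gamma$.

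\subsection{Proof of Theorem 1}\label{app:path}
(a) Strong convexity gives $F_k(\theta_g)\le\avg_jF_k(\theta_j)-\mu V/2$. For $j\ne k$ we have $F_k(\theta_j)\le F_j(\theta_j)+\Delta$. Averaging over $k$ proves the first bound.

Strong convexity also gives $F_k(\theta_g)-F_k(\theta_k)\le-\ip{\nabla F_k(\theta_g)}{\theta_k-\theta_g}-\frac\mu2\|\theta_k-\theta_g\|^2$. The vectors $\theta_k-\theta_g$ sum to zero, so after averaging we may subtract $\avg_j\nabla F_j(\theta_g)$ from each gradient. Cauchy--Schwarz and \eqref{eq:rho} with $f=\nabla\ell(\theta_g,\cdot)$ prove the second bound.

To attain the first bound, fix $0<\Delta<1$ and $0<V\le2(1-\Delta)/\mu$. Let $p_k=(1-\Delta)\delta_0+\Delta\delta_k$. Let $\Omega$ be a regular simplex centered at $0$, with vertices $\theta_k$ of squared norm $V$ and barycentric coordinates $\lambda_k$. Put $\ell(\theta,0)=\mu\|\theta\|^2/(2-2\Delta)$ and $\ell(\theta,k)=1-\lambda_k(\theta)$. Then $\Gamma=(1-1/K)\Delta-\mu V/2$.

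To attain the second bound, take any distributions with $\rho>0$ and take $f$ as in Section~\ref{sec:ex}. This $f$ is a linear combination of the $r_k$, so it is bounded. Put $\ell(\theta,z)=\frac\mu2(\theta-\sigma_t f(z)/\mu)^2$ and $\theta_k=\sqrt V\,p_kf/\rho$. Then $\Gamma=\rho\sigma_t\sqrt V-\mu V/2$. For small $\sigma_t$ and $V$, the loss lies in $[0,1]$ on an interval containing all $\theta_k$.

(b) At the deterministic point $m_k=\E\theta_k$ we have $\E\|\nabla\Phi_k(m_k)\|^2\ge n\sigma_0^2$. Since $\Phi_k$ is $L(n+M)$-smooth, the triangle inequality in $L^2$ gives $L(n+M)\sqrt{\Var\theta_k}\ge\sigma_0\sqrt n/2$. By independence,
\[
\E V\ge\Big(1-\frac1K\Big)\avg_k\Var\theta_k\ge\frac{n\sigma_0^2}{8L^2(n+M)^2}.
\]
The hypothesis now gives $\rho\sigma\le\mu\sqrt{\E V}/4$. Taking expectations in \eqref{eq:path} yields $\E\Gamma\le\rho\sigma\sqrt{\E V}-\mu\E V/2\le-\mu\E V/4$. \qed

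\subsection{Proof of Lemma 1}
Let $G$ be the $K\times K$ matrix with entries $G_{jk}=\int(r_j-1)(r_k-1)\,d\bar p$. It is positive semidefinite and its rows sum to zero, so \eqref{eq:dual} gives
\begin{equation}\label{eq:gram}
\|G\|_{\mathrm{op}}=K\rho^2 .
\end{equation}
Write $\rho_{(M)}=\rho(p_1^{\otimes M},\dots,p_K^{\otimes M})$.

\begin{lemma}[Correlation between a Client and Its Buffer]\label{lem:tensor}
With $x=M\rho^2$, we have $\rho_{(M)}^2\le2x+6K^{3/2}x^2e^{Kx}$.
\end{lemma}

\textbf{Proof}: In this proof $z_1,\dots,z_M$ are independent with law $\bar p$. Put $R_k=\prod_ir_k(z_i)$, $\bar R=\avg_kR_k$ and $\xi=Kx^2e^{Kx}$. Take $a$ as in \eqref{eq:dual} and let $h=\avg_ka_kR_k$. By \eqref{eq:dual}, it suffices to bound $\E[h^2/\bar R]$, with $0/0=0$.

Expand $R_k=\sum_{I\subset[M]}\prod_{i\in I}(r_k(z_i)-1)$. Terms with different $I$ are orthogonal. For $\alpha\in\R^K$ and $m\ge1$, the part of $\sum_k\alpha_kR_k$ with $|I|=m$ has squared $L^2$ norm
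\begin{equation}\label{eq:level}
\binom Mm\sum_{j,k}\alpha_j\alpha_k(G_{jk})^m\le\frac{(Kx)^m}{m!}\|\alpha\|^2 .
\end{equation}
The inequality holds by \eqref{eq:gram}, because the entrywise power of $G$ is a principal submatrix of $G^{\otimes m}$. We apply \eqref{eq:level} three times.

First, $h$ has mean zero and coefficients $\alpha=a/K$, with $\|\alpha\|^2=1/K$. Write $h=h_1+h_2$, where $h_1=\sum_if(z_i)$ is the part with $|I|=1$. Then $\E h_1^2\le x$ and $\E h_2^2\le(e^{Kx}-1-Kx)/K\le\xi/2$.

Second, $\bar R$ has mean one and no part with $|I|=1$, so $\Var\bar R\le\xi/2$. By Chebyshev's inequality, the event $A=\{\bar R<1/2\}$ has probability at most $2\xi$.

Third, condition on one sample $z_i$. Then $\bar R$ is a combination of products over the other samples, with nonnegative coefficients $r_k(z_i)/K$ that sum to one. Its conditional mean is one and its conditional variance is at most $e^{Kx}-1$. Hence $\Pr(A\mid z_i)\le4Kxe^{Kx}$.

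Split $h_1^2$ into diagonal and off-diagonal terms. Since $\E\big(\sum_{i\ne j}f(z_i)f(z_j)\big)^2\le2x^2$ and $x\le\sqrt\xi$,
\[
\E[1_Ah_1^2]\le4Kxe^{Kx}\cdot x+\sqrt{2\xi}\sqrt{2x^2}\le6\xi,
\qquad
\E[1_Ah^2]\le\big(\sqrt{6\xi}+\sqrt{\xi/2}\big)^2\le10\xi .
\]
Finally, $|a_k|\le\sqrt K$ gives $|h|\le\sqrt K\bar R$. Therefore
\[
\E[h^2/\bar R]\le2\E h^2+\sqrt K\,\E[1_A|h|]\le2x+\xi+\sqrt{20K}\,\xi\le2x+6\sqrt K\,\xi . 
\]
\qed

\subsection{Proof of Lemma 2}
\begin{lemma}[Noise Absorbed by a Buffer Minimizer]\label{lem:noise}
Let Assumption 3 hold, let $M\ge\kappa^{3/2}$, and let $p$ be one of the $p_k$. Let $z,z_1,\dots,z_M$ be independent with law $p$, and let $\theta$ minimize $\sum_i\ell(\cdot,z_i)$. For any $g\in L^2(p;\R^d)$, put $\varepsilon^2=\E\|\nabla\ell(\theta,z)-g(z)\|^2$. Then
\[
\sqrt{\Var_p(g)/M}\le4\varepsilon+8\sqrt{L\mu\Var\theta}.
\]
\end{lemma}

\textbf{Proof}: Let $s$ denote the left side and let $\bar g=\frac1M\sum_ig(z_i)$, so that $\Var\bar g=s^2$. Let $\theta'$ be the minimizer after $z_1$ is replaced by an independent copy $z_1'$, and put $\delta^2=\E\|\theta-\theta'\|^2$. This is finite because $\|\theta\|\le\frac1{M\mu}\sum_i\|\nabla\ell(0,z_i)\|$.

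Stationarity of $\theta$ gives $\bar g=\frac1M\sum_i\big(g(z_i)-\nabla\ell(\theta,z_i)\big)$. The summands have the same law, and $\theta'$ is independent of $z_1$. Hence
\begin{equation}\label{eq:s}
s\le\|\bar g\|_{L^2}\le\|g(z_1)-\nabla\ell(\theta,z_1)\|_{L^2}\le\varepsilon+L\delta .
\end{equation}
Adding the strong convexity inequalities of the two buffer losses at their minimizers gives
\[
M\mu\|\theta-\theta'\|^2\le[\ell(\theta',z_1)-\ell(\theta,z_1)]+[\ell(\theta,z_1')-\ell(\theta',z_1')] .
\]
The two brackets have the same mean. Also, by independence and symmetry,
\[
\E\ip{g(z_1)}{\theta'-\theta}=-\E\ip{\bar g-pg}{\theta-\E\theta}\le s\sqrt{\Var\theta}.
\]
Convexity therefore gives
\begin{equation}\label{eq:delta}
M\mu\delta^2\le2\E\ip{\nabla\ell(\theta',z_1)}{\theta'-\theta}\le2\varepsilon\delta+2s\sqrt{\Var\theta}.
\end{equation}
If $s\le2\varepsilon$ we are done. Otherwise \eqref{eq:s} gives $0<s\le2L\delta$, and \eqref{eq:delta} gives $M\mu\delta\le2\varepsilon+4L\sqrt{\Var\theta}$. Thus $s\le(\kappa/M)\big(4\varepsilon+8L\sqrt{\Var\theta}\big)$. The claim follows from $\kappa/M\le\kappa^{-1/2}$. \qed

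\subsection{Proof of Lemma 3}
\begin{lemma}[Sufficient Condition for Switching]\label{lem:gap}
Let Assumptions 3 and 4 hold, with $M\ge\kappa^{3/2}$. If
\begin{equation}\label{eq:cond}
88\,\rho\,\rho_{(M)}\sqrt{\kappa M}+6\rho\sqrt\kappa\le\tfrac12,
\end{equation}
then $\E\Gamma\le-\frac\mu4\E V$.
\end{lemma}

\textbf{Proof}: Condition \eqref{eq:cond} implies $\rho^2\le\kappa\rho^2\le1/4$. Below, $\E$ and $\Var$ without subscripts refer to the buffers. Define
\[
X(z)=\nabla\ell(\theta_g,z),\qquad Y_k(z)=\nabla\ell(\theta_k,z),\qquad g(z)=\E X(z),\qquad W=\int\Var X(z)\,d\bar p(z),
\]
\[
B=\E\avg_k\big[F_k(\theta_k)-F_k(\theta_g)-\ip{\nabla F_k(\theta_g)}{\theta_k-\theta_g}\big].
\]
A convex $L$-smooth function $f$ on $\R^d$ satisfies $f(a)-f(b)-\ip{\nabla f(b)}{a-b}\ge\|\nabla f(a)-\nabla f(b)\|^2/(2L)$ \cite[Theorem 2.1.5]{nesterov}. Strong convexity and this inequality give, respectively,
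\begin{equation}\label{eq:B}
\E V\le2B/\mu,\qquad \avg_k\int\E\|X(z)-Y_k(z)\|^2\,dp_k(z)\le2LB .
\end{equation}

\emph{Step 1: decomposition of the gap.} Put $m_k=\E\theta_k$, $m=\avg_km_k$, $v_b=\avg_k\|m_k-m\|^2$ and $v_w=\avg_k\Var\theta_k$. Independence gives $\Var\theta_g=v_w/K$ and $\E V=v_b+(1-1/K)v_w$. Every client applies the same map to its buffer, so \eqref{eq:rho} for the laws $p_k^{\otimes M}$ gives $v_b\le\rho_{(M)}^2(v_b+v_w)$. Since $K\ge2$,
\begin{equation}\label{eq:v}
\Var\theta_g\le2B/\mu,\qquad v_b+v_w\le4B/\mu,\qquad v_b\le4\rho_{(M)}^2B/\mu .
\end{equation}
By the definition of $B$, we have $\E\Gamma=-B-\E\avg_k\ip{p_kX-\bar pX}{\theta_k-\theta_g}$. Write $X=g+(X-g)$. The function $g$ is deterministic, so in its term $\theta_k-\theta_g$ can be replaced by $m_k-m$. Applying \eqref{eq:rho} and Cauchy--Schwarz to both terms gives
\begin{equation}\label{eq:dec}
\E\Gamma\le-B+\rho\sqrt{v_b\Var_{\bar p}g}+\rho\sqrt{W\,\E V}.
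\end{equation}

\emph{Step 2: $W\le16LB$.} Fix $z$ and let $\omega_k=r_k(z)/K$, so that $\sum_k\omega_k=1$. As $Y_k$ is a function of $S_k$, we have $\E\|X-Y_k\|^2\ge\Var X-\Var\E[X\mid S_k]$. Independence of the buffers gives $\sum_k\Var\E[X\mid S_k]\le\Var X$. Hence
\[
\sum_k\omega_k\E\|X-Y_k\|^2\ge(1-\max_k\omega_k)\Var X .
\]
By \eqref{eq:B}, the points $z$ with $\max_k\omega_k\le3/4$ contribute at most $8LB$ to $W$. All other points satisfy $\sum_k(\omega_k-1/K)^2\ge1/16$. The $\bar p$-mean of this sum is $\operatorname{tr}(G)/K^2\le\rho^2$, so these points have mass at most $16\rho^2$. For every $z$, we have $\Var X(z)\le L^2\Var\theta_g\le2\kappa LB$. Therefore $W\le8LB+32\kappa\rho^2LB\le16LB$.

\emph{Step 3: the variance of $g$.} Let $\varepsilon_k^2=\int\E\|Y_k-g\|^2dp_k$. By \eqref{eq:B} and Step 2,
\[
(\avg_k\varepsilon_k^2)^{1/2}\le\sqrt{2LB}+\sqrt W\le5.5\sqrt{LB}.
\]
Lemma~\ref{lem:noise} for each client, together with \eqref{eq:v}, gives
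\[
\big(\avg_k\Var_{p_k}(g)/M\big)^{1/2}\le22\sqrt{LB}+8\sqrt{L\mu v_w}\le38\sqrt{LB}.
\]
By the law of total variance and \eqref{eq:rho}, $(1-\rho^2)\Var_{\bar p}g\le\avg_k\Var_{p_k}g$. Thus $\sqrt{\Var_{\bar p}g}\le44\sqrt{MLB}$.

Substituting into \eqref{eq:dec} gives
\[
\E\Gamma\le-B\big(1-88\rho\rho_{(M)}\sqrt{\kappa M}-6\rho\sqrt\kappa\big)\le-B/2\le-\mu\E V/4 . 
\]
\qed

\subsection{Proof of Lemma 4}
The next lemma reduces the construction of a loss to the choice of a feature map and a convex set.

\begin{lemma}[Projection Losses]\label{lem:proj}
Let the sample space be finite, let $g$ map it to $\R^d$, and let $Q\subset\R^d$ be nonempty, compact and convex. Define
\[
\ell(\theta,z)=\varphi(\theta)-M\ip{g(z)}{\theta},\qquad \varphi(\theta)=\frac\mu2\|\theta\|^2+\frac{L-\mu}2\operatorname{dist}(\theta,Q/\mu)^2 .
\]
This loss satisfies Assumption 3. Under Assumption 4, let $y_k=\sum_{z\in S_k}g(z)$, $b_k=\E y_k$ and $\bar b=\avg_kb_k$, and let $w_k$ be the projection of $y_k$ onto $Q$. Then $L\,\E\Gamma\ge(\kappa-1)\mathcal G-\mathcal N/2$, where
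\[
\mathcal G=\avg_k\E\Big[\ip{b_k-\bar b}{w_k}-\tfrac12\|w_k\|^2\Big],\qquad \mathcal N=\|\bar b\|^2+\avg_k\Var y_k .
\]
\end{lemma}

\textbf{Proof}: Half the squared distance to a closed convex set is convex and $1$-smooth, and its gradient is the point minus its projection. This gives Assumption 3.

The vector $y_k-w_k$ is normal to $Q$ at $w_k$. Hence the point $w_k/\mu+(y_k-w_k)/L$ projects to $w_k/\mu$ in $Q/\mu$, and $\nabla\varphi$ equals $y_k$ there. This point is therefore $\theta_k$, and substitution gives
\[
L\theta_k=y_k+(\kappa-1)w_k,\qquad 2L\varphi(\theta_k)=\|y_k\|^2+(\kappa-1)\|w_k\|^2 .
\]
Since $F_k=\varphi-\ip{b_k}{\cdot}$ and $\varphi(\theta_g)\ge0$, we have $\Gamma\ge\avg_k[\ip{b_k-\bar b}{\theta_k}-\varphi(\theta_k)]$. Taking expectations,
\[
L\,\E\Gamma\ge(\kappa-1)\mathcal G+\tfrac12\avg_k\|b_k-\bar b\|^2-\mathcal N/2 . 
\]
\qed

\subsection{Proof of Lemma 5}
Give $\lfloor K/2\rfloor$ clients the sign $\varsigma_k=1$ and equally many the sign $\varsigma_k=-1$. If $K$ is odd, the last client has $\varsigma_k=0$. At least two thirds of the signs are nonzero.

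\begin{lemma}[Two Classes]\label{lem:two}
Let $M\ge\kappa^{3/2}$ and $p_k(z)=(1+\varsigma_k\gamma z)/2$ for $z=\pm1$, where $0\le\gamma\le1$. Then $\rho\le\gamma$. There is a loss satisfying Assumption 3, not depending on $\gamma$, such that $\E\Gamma>0$ whenever $\gamma\sqrt M\ge4\kappa^{-1/4}$.
\end{lemma}

\textbf{Proof}: Here $\rho^2=\gamma^2\avg_k\varsigma_k^2$, attained by $f(z)=z$. Put $b=\gamma\sqrt M$. If $\kappa<81$, then $M\rho^2\ge\frac23b^2>1$, and \eqref{eq:quad} applies.

If $\kappa\ge81$, use Lemma~\ref{lem:proj} with $g(z)=z/\sqrt M$ and $Q=[-R,R]$, where $R=3/(2\sqrt\kappa)\le1/6$. Then $b_k=\varsigma_kb$ and $\mathcal N\le1$.

Consider a client of sign $1$, and first suppose $b\le1$. Let $\E_0$ denote expectation for a buffer of uniform signs. The client's buffer has density $(1-\gamma^2)^{M/2}\exp(y\sqrt M\operatorname{artanh}\gamma)$ relative to this law, and $(1-\gamma^2)^{M/2}\ge1/2$. The projection $w$ is an odd function of $y$ with the sign of $y$, and $wy\ge R|y|-R^2/4$. Moreover $\E_0|y|\ge1/\sqrt3$ by H\"older's inequality, since $\E_0y^2=1$ and $\E_0y^4\le3$. Hence
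\[
\E w\ge\tfrac12\E_0\big[w\sinh(y\sqrt M\operatorname{artanh}\gamma)\big]\ge\frac b2\E_0[wy]\ge\frac{bR}4 .
\]
For $b>1$ we have $\E w\ge R/4$, because $\E w$ is nondecreasing in $\gamma$. Clients of sign $-1$ are symmetric. As $\min\{b^2,1\}\ge9/\sqrt\kappa=6R$,
\[
\mathcal G\ge\frac23\cdot\frac{6R^2}4-\frac{R^2}2=\frac9{8\kappa}.
\]
Thus $(\kappa-1)\mathcal G>1/2\ge\mathcal N/2$. \qed

\subsection{Proof of Lemma 6}
\begin{lemma}[One Favored Class per Client]\label{lem:many}
If $\kappa$ exceeds an absolute constant and $M\ge\kappa^{3/2}$, there is an instance with $\E\Gamma>0$ and $M\rho^2=O\big(1/\kappa+(\ln K)/K\big)$.
\end{lemma}

\textbf{Proof}: Take $N=\min\{K,\lfloor\kappa^2\rfloor\}$ classes, with uniform distribution $U$. Define $\gamma>0$ by
\[
M\gamma^2=x:=2^{20}\big(1/\kappa+(\ln N)/N\big).
\]
Then $x=O(1/\kappa+(\ln K)/K)$, and $\gamma\le1$ for large $\kappa$. For each class $c$, give $\lfloor K/N\rfloor$ clients the distribution $(1-\gamma)U+\gamma\delta_c$. These make up at least half of the clients. Give the others $U$. Then $\bar p=U$, and \eqref{eq:rho} shows $\rho\le\gamma$.

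Put $b=M\gamma$ and $R=b/8$. Use Lemma~\ref{lem:proj} with $g(c)=e_c-\mathbf 1/N$ and $Q=\{w\ge0:\sum_cw_c=R\}$. Then $\bar b=0$ and $\mathcal N\le M$.

Consider a client that favors $c$, so $b_k=b(e_c-\mathbf 1/N)$. Its projection is $Re_c$ whenever $y_c-y_{c'}\ge R$ for all $c'\ne c$. Each difference is a sum of $M$ independent variables in $\{-1,0,1\}$, with total mean $b$ and total variance at most $b+2M/N$. Bernstein's inequality gives
\[
\Pr(y_c-y_{c'}<b/2)\le\exp\Big(-\frac{b^2/4}{2b+4M/N+2b/3}\Big)\le\exp\big(-\min\{b,xN\}/32\big).
\]
We have $xN\ge2^{20}\ln N$ and $b=\sqrt{Mx}\ge2^{10}\kappa^{1/4}\ge2^7\ln N$. So this probability is at most $N^{-4}$, and the projection is $Re_c$ with probability at least $7/8$. Therefore $\E\ip{b_k}{w_k}\ge bR(7/8-1/N)\ge3bR/8$.

All points of $Q$ have norm at most $R$, so $\mathcal G\ge3bR/16-R^2/2=Mx/64$. Thus $(\kappa-1)\mathcal G>M/2\ge\mathcal N/2$. \qed

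\subsection{Proof of Lemma 7}
In the last construction, one client is never identified by a single sample, but it can be identified by a combination of samples that no other client produces.

\begin{lemma}[One Hidden Client]\label{lem:hidden}
There is an absolute constant $C_0$ with the following property. Put $u=\sqrt K/\kappa^{1/3}$ and $\alpha=C_0\ln(1+u)$. If $K\ge4$, $\kappa\ge2$, $\alpha\le\frac12\ln K$ and $M\ge\max\{2,6\alpha\}$, there is an instance with $\E\Gamma>0$ and $M\rho^2\le15\alpha/K$.
\end{lemma}

\textbf{Proof}: Number the clients $0,1,\dots,N$, where $N=K-1$. Call client $0$ hidden and the others ordinary. Put
\[
n=\lceil\alpha/4\rceil,\qquad s=2^{n-1},\qquad \beta=\alpha s/K,\qquad \beta'=\alpha\sqrt{s/K}.
\]
We have $s\le e^{\alpha/4}\le N$ and $s\alpha^2\le e^{2\alpha}\le K$. Hence $\beta\le\beta'\le\min\{\alpha,1\}$.

\emph{Step 1: the distributions.} There are four disjoint types of sample points. Two of them carry a set $J\subset[N]$ and a tag in $[H]$, where $H$ will be large.
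\begin{center}
\begin{tabular}{llcc}
\toprule
Type & Content & Probability (ordinary) & Probability (hidden)\\
\midrule
wide & tag and $J$ with $|J|=\lfloor N/2\rfloor$ & $\alpha/M$ & $\alpha/M$\\
narrow & tag and $J$ with $|J|=s$ & $\beta/M$ & $\beta'/M$\\
marker & single point & $\alpha/M$ & $0$\\
blank & single point & the rest & the rest\\
\bottomrule
\end{tabular}
\end{center}
Tags are uniform and independent of $J$. Ordinary client $j$ draws $J$ uniformly among the sets of the required size that contain $j$. The hidden client draws it uniformly among all sets of that size. The blank has probability at least $1/2$ for every client.

\emph{Step 2: the maximal correlation.} Take $a$ as in \eqref{eq:dual}, so $\sum_ka_k=0$ and $\sum_ka_k^2=K$. We bound the contribution of each type to $M\sum_z(\avg_ka_kp_k(z))^2/\bar p(z)$.

Consider a type with set size $m$ and probabilities $\lambda/M$ (ordinary) and $\lambda'/M$ (hidden). Let $U$ be the uniform distribution on its points. On these points $M\bar p\ge\lambda U/2$ and
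\[
M\sum_ka_kp_k=U\cdot\Big[\lambda\sum_{j=1}^Na_j\Big(\frac Nm1_{j\in J}-1\Big)+a_0(\lambda'-\lambda)\Big].
\]
Under $U$, the inner sum has mean zero. By the variance formula for sampling without replacement, its variance is at most $(N/m)\sum_{j\ge1}a_j^2\le K^2/m$. So the type contributes at most $2\lambda/m+2(\lambda'-\lambda)^2/(K\lambda)$. This is at most $8\alpha/K$ for the wide type and $4\alpha/K$ for the narrow type.

At the marker and at the blank, $|\sum_ka_kp_k|\le|a_0|\alpha/M$. They contribute at most $2\alpha/K$ and $2\alpha^2/(MK)\le\alpha/K$, respectively. In total, $M\rho^2\le15\alpha/K$.

\emph{Step 3: the loss.} Take orthonormal vectors $e_\circ$, $e_*$, and $e_z$ for each wide or narrow point $z$. Let $g(z)-e_\circ/M$ equal $e_z$ at wide and narrow points, $-e_*/\sqrt\alpha$ at the marker, and $0$ at the blank.

A \emph{certificate} is a set $I$ of $n+1$ wide or narrow points whose sets $J$ have empty intersection. Put
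\[
q_I=e_*+\sum_{z\in I}e_z-\big(n+\tfrac12\big)e_\circ,\qquad D=(n+2)^2\ge\|q_I\|^2,\qquad R=\frac{\min\{1,\sqrt\alpha\}}{4D}.
\]
Apply Lemma~\ref{lem:proj} with $Q$ the convex hull of $0$ and all the points $Rq_I$. Every $w\in Q$ has $e_*$-coordinate $w_*\in[0,R]$ and satisfies $\|w\|^2\le Dw_*^2\le\sqrt\alpha\,w_*/4$.

Below, $o(1)$ refers to $H\to\infty$ with all other parameters fixed. The component of each $b_k$ in the span of the $e_z$ has norm $o(1)$. Hence
\[
b_0-\bar b=(N/K)\sqrt\alpha\,e_*+o(1),\qquad \|\bar b\|^2\le1+\alpha+o(1).
\]
Also $\Var y_k\le M\,p_k\|g-e_\circ/M\|^2\le1+2\alpha$. Thus $\mathcal N\le2+3\alpha+o(1)$.

\emph{Step 4: the projections.} With probability $1-o(1)$, no wide or narrow point occurs twice in a buffer. The norms of $b_k$ and of the points of $Q$ are bounded uniformly in $H$, so the exceptional event affects $\mathcal G$ by $o(1)$.

All sets $J$ seen by ordinary client $j$ contain $j$, so its buffer misses a point of every certificate. Without repetitions, $\ip{y_j}{q_I}\le-1/2$ for all $I$, and its projection is $0$.

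For the hidden client, the projection $w$ always satisfies $\ip{b_0-\bar b}{w}-\frac12\|w\|^2\ge\sqrt\alpha\,w_*/4-o(1)$. Suppose its buffer contains a certificate $I$. It contains no marker, so $\ip{y_0}{q_I}\ge1/2$. We claim that $w_*=R$. Otherwise $w+\eta q_I\in Q$ for small $\eta>0$, and optimality of the projection gives $\ip{y_0}{q_I}\le\ip{w}{q_I}\le RD\le1/4$, a contradiction. Therefore
\begin{equation}\label{eq:G3}
\mathcal G\ge\frac{\sqrt\alpha\,R}{4K}\,\Pr(S_0\text{ contains a certificate})-o(1).
\end{equation}

\emph{Step 5: the probability of a certificate.} The first $\lfloor M/2\rfloor\ge M/3$ slots of $S_0$ contain a narrow point with probability at least $1-e^{-\beta'/3}\ge\beta'/6$. The number of wide points in the other slots is binomial with some mean $m\ge\alpha/2$. By the Paley--Zygmund inequality, it is at least $m/2$, and hence at least $n$, with probability at least $m/(4+4m)\ge\min\{\alpha,1\}/12$.

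Given the types of all slots, take one narrow point and $n$ wide points. Their sets have a common element with probability at most $s2^{-n}=1/2$. So the probability in \eqref{eq:G3} is at least $\beta'\min\{\alpha,1\}/144-o(1)$.

\emph{Step 6: the choice of $C_0$.} We have $\sqrt{2s}\ge2^{\alpha/8}$, $D\le9(1+\alpha)^2$ and $\kappa K^{-3/2}=u^{-3}$. Hence, for an absolute constant $c_1>0$,
\[
(\kappa-1)\mathcal G\ge c_1(1+\alpha)\Big(\frac{\psi(\alpha)}u\Big)^3-o(1),\qquad \psi(\alpha)=\frac{\min\{\alpha,1\}\,2^{\alpha/24}}{1+\alpha}.
\]
The ratio $\psi(\alpha)/(2^{\alpha/48}-1)$ is positive and continuous on $(0,\infty)$, has a positive limit at $0$, and tends to infinity. It is therefore at least an absolute constant $c_2>0$. Take $C_0=48A/\ln2$ with $A\ge1$. Then $\psi(\alpha)\ge c_2((1+u)^A-1)\ge c_2Au$. Choose $A$ so that $c_1(c_2A)^3\ge2$. For large $H$ we obtain $(\kappa-1)\mathcal G>\mathcal N/2$. \qed

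\subsection{Proof of Theorem 2}\label{app:main}
Put $u=\sqrt K/\kappa^{1/3}$.

(a) Take $c=10^{-5}$ and let $x=M\rho^2\le c\Lambda$. Since $\Lambda\le2$ and $\kappa\le M$, we have $\kappa\rho^2\le2c$. We claim that also $\kappa x\rho_{(M)}^2\le2c$.

If $x\le2c/\kappa$, this follows from $\rho_{(M)}\le1$. Otherwise the minimum in \eqref{eq:Lambda} exceeds $1/\kappa$, so $x\le2c/\sqrt\kappa$ and $Kx\le2c\ln(1+u)$. Then
\[
Kx\,e^{Kx/3}\le e^{Kx}-1\le(1+u)^{2c}-1\le2cu .
\]
Lemma~\ref{lem:tensor} now gives
\[
\kappa x\rho_{(M)}^2\le2\kappa x^2+6\Big(\frac{Kx\,e^{Kx/3}}u\Big)^3\le8c^2+48c^3\le2c .
\]
The left side of \eqref{eq:cond} is thus at most $94\sqrt{2c}<1/2$, and Lemma~\ref{lem:gap} applies.

(b) It suffices to find distributions $p_k$ and a loss, since we can set $p_k^\tau=p_k$ in every round. Let $\kappa_0$ be a sufficiently large absolute constant.

If $\kappa\le\kappa_0$, take $p_k=(1-\gamma)U+\gamma\delta_k$, with $U$ uniform on $[K]$ and $\gamma=M^{-1/2}$. Then $M\rho^2=1\le\kappa_0\Lambda$, and \eqref{eq:quad} gives $\E\Gamma>0$.

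Let $\kappa>\kappa_0$. If the minimum in \eqref{eq:Lambda} equals $\kappa^{-1/2}$, use Lemma~\ref{lem:two} with $\gamma=4\kappa^{-1/4}M^{-1/2}$. This gives $M\rho^2\le16\Lambda$.

Otherwise $\Lambda=1/\kappa+\ln(1+u)/K$. In this case $K\ge4$, because for $K\le3$ the quantity $\ln(1+u)/K$ has order $\kappa^{-1/3}$ and exceeds $\kappa^{-1/2}$. Put $\alpha=C_0\ln(1+u)$. If $K\ge\kappa^2$ or $\alpha\ge\frac12\ln K$, then $(\ln K)/K=O(\Lambda)$, and Lemma~\ref{lem:many} applies. In the remaining case $\alpha<\frac12\ln K<\ln\kappa$, so $6\alpha\le M$. Lemma~\ref{lem:hidden} then gives $M\rho^2\le15C_0\Lambda$. \qed

\subsection{Proof of Theorem 3}\label{app:time}
(a) Let $t\ge P$, $j=\lfloor t/P\rfloor$ and $\eta=2P/t$. Balance gives the inequalities of measures $jP\,p\le t\,p_k^{\le t}\le(j+1)P\,p$. Hence the density of one client's cumulative distribution relative to another's differs from one by at most $1/j\le\eta$.

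For any distributions, Cauchy--Schwarz in \eqref{eq:rho} and convexity of $\chi^2$ in its second argument give
\[
\rho^2\le\avg_k\chi^2(p_k\,\|\,\bar p)\le\max_{k,k'}\chi^2(p_k\,\|\,p_{k'}).
\]
The quantity $1+\chi^2$ is multiplicative over products. Therefore $\rho_t\le\eta$ and $\rho_{(M)}^2\le(1+\eta^2)^M-1$.

For $t\ge50t_*$ we have $M\eta^2\le1/(625\sqrt\kappa)$, and so $\rho_{(M)}^2\le2M\eta^2$. Since $\kappa\le M$, the left side of \eqref{eq:cond} is at most $88\sqrt2/625+6/25<1/2$. Lemma~\ref{lem:gap} applies.

(b) Use the signs and the loss of Lemma~\ref{lem:two}, with equal chunk sizes. In each period, a client with $\varsigma_k\ne0$ receives class $\varsigma_k$ in the first $\lfloor P/2\rfloor$ rounds and class $-\varsigma_k$ in the last $\lfloor P/2\rfloor$ rounds. All other chunks are uniform on the two classes. This stream is $P$-balanced.

In a round $t\equiv\lfloor P/2\rfloor\pmod P$, the cumulative distributions are those of Lemma~\ref{lem:two} with $\gamma=\lfloor P/2\rfloor/t\ge P/(3t)$. If $t\le t_*/12$, then $\gamma\sqrt M\ge4\kappa^{-1/4}$, and hence $\E\Gamma_t>0$. \qed

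\end{document}
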